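\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\RG}{\textsc{RandGreeDi}}
\newcommand{\Alg}{\textsc{Alg}}

\begin{document}

\title{The Price of Two Rounds\\
Exact Limits of Distributed Submodular Maximization over $p$-Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-round algorithm \RG{} of Barbosa, Ene, Nguyen and Ward keeps half of the guarantee of the centralized greedy algorithm. For a monotone submodular function over a $p$-system, this gives the ratio $\frac{1}{2(p+1)}$. We prove that, for every $p\ge4$, this ratio is exactly optimal among all two-round algorithms with sublinear memory per machine and subexponentially many oracle queries. Some restriction on $p$ is needed, since for $p=2$ we improve $1/6$ to $1/5.6$. With $r$ rounds and $p\ge 4$ the optimal ratio is $\frac{r-1}{r(p+1)}$. For linear functions we determine the optimal ratio for all $p\ge1$ and $r\ge2$.
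\end{abstract}

\section{Introduction}

Let $f:2^V\to\mathbb{R}_{\ge0}$ be a monotone submodular function and let $\I\subseteq2^V$ be closed under taking subsets. We consider the problem
\[
\max f(A)\ \text{ subject to }A\in\I
\]
when no machine can hold more than a small part of $V$.

Barbosa, Ene, Nguyen and Ward \cite{BENW15} gave a general method for this setting. Their algorithm, \RG, splits $V$ at random, runs \Greedy{} on each piece, and runs an algorithm \Alg{} on the union of the results. If \Greedy{} is an $\alpha$-approximation and \Alg{} is a $\beta$-approximation, the best solution found is an $\frac{\alpha\beta}{\alpha+\beta}$-approximation in expectation \cite[Theorem 5]{BENW15}. Using \Greedy{} twice gives $\alpha/2$.

The factor of two arises because the analysis divides the optimum in two and charges each part to a different solution. It is natural to hope that a better second round, larger messages, or duplication of the data would let one solution collect both parts. Can the factor be reduced? We show that in general it cannot be reduced at all.

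\subsection{Background and Related Work}

Over a $p$-system, \Greedy{} has $\alpha=\frac1{p+1}$ for monotone submodular functions \cite{FNW78,CCPV11} and $\alpha=\frac1p$ for linear functions \cite{J76}. Kumar \emph{et al.} \cite{KMVV13} approach the first ratio with a number of rounds logarithmic in the range of the values. In a second paper, Barbosa \emph{et al.} \cite{BENW16} obtain $\alpha-O(\eps)$ in $O(1/\eps)$ rounds. For two rounds and general $p$-systems we know of no published improvement on $\frac1{2(p+1)}$. For a cardinality constraint, in contrast, Mirrokni and Zadimoghaddam \cite{MZ15} reach $0.545$ in two rounds, far above $\alpha/2\approx0.316$. Their lower bounds for randomized core-sets concern that constraint.

The known lower bounds for $p$-systems all lie near the centralized ratio. Badanidiyuru and Vondr\'ak \cite{BV14} show that polynomially many queries cannot beat $1/p$. Feldman, Harshaw and Karbasi \cite{FHK17} sharpen this to $1-e^{-1/p}>\frac1{p+1}$ for monotone functions.

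The closest recent work is on streams in random order. Buchbinder, Feldman, Liu and Sarkar \cite{BFLS26} obtain the same ratio $\frac1{2(p+1)}$ in one pass. Aggarwal \cite{A26} improves it to $\frac1{p+4.14}$, and proves streaming lower bounds, none of which goes below $\frac1{p+1}$. In that model, therefore, the factor of two can be removed for large $p$.

\subsection{Our Contribution}

Table~\ref{tab} lists our results. The main one, Theorem~\ref{thm:main}, shows that the ratio of \cite{BENW15} for $p$-systems is optimal for each fixed $p\ge4$, including the additive constant in $2p+2$. It separates two rounds of MapReduce from one random-order pass. It also shows that $1/\eps$ rounds are necessary to keep a $1-\eps$ fraction of the greedy guarantee, so the dependence on $\eps$ in \cite{BENW16} is optimal.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
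\hline
Setting & Rounds & Achievable & Cannot be beaten (new)\\ \hline
monotone, $p\ge4$ & 2 & $\frac1{2(p+1)}$ \cite{BENW15} & $\frac1{2(p+1)}$\\ \hline
monotone, $p\ge4$ & $r$ & $\frac{r-1}{r(p+1)}$ & $\frac{r-1}{r(p+1)}$\\ \hline
monotone, $p\ge4$, unlimited queries & 2 & $\frac1{p+2}$ \cite{BENW15} & $\frac1{p+2}$\\ \hline
monotone, $p=3$ & 2 & $1/8$ \cite{BENW15} & $1/7.81$\\ \hline
monotone, $p=2$ & 2 & $1/5.6$ & $1/4$\\ \hline
linear, $p\ge1$ & $r$ & $\max\{\frac{r-1}{rp},\frac1{p^2}\}$ & $\max\{\frac{r-1}{rp},\frac1{p^2}\}$\\ \hline
\end{tabular}
\caption{Ratios over $p$-systems. Achievable ratios without a citation are proved in the appendices.}
\label{tab}
\end{table}

For linear functions, the ratio $\alpha/2$ is optimal in two rounds exactly when $p\ge2$. In that range the whole formula $\frac{\alpha\beta}{\alpha+\beta}$ is optimal, for every $\beta\in[\alpha,1]$ (Theorem~\ref{thm:beta}).

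We do not determine the exact submodular ratios for $p=2$ and $p=3$. Our hard constraints are general $p$-systems, and we claim no lower bound for subclasses such as intersections of matroids.

We use three known ideas. A large feasible set is hidden from the oracle, as in \cite{BV14,FHK17}. The instance reveals one part per round, as in lower bounds on adaptivity \cite{KUW88,BS18}, although our machines may query adaptively within a round. The constraint is built in layers, as are the streaming examples of \cite{BFLS26,A26}. The new ingredient is a set of rules that combines the centralized loss with the loss from distribution and does not increase $p$.

\subsection{Preliminaries}

{\bf Submodularity.} We write $A+e$ for $A\cup\{e\}$ and $f(e\mid A)$ for $f(A+e)-f(A)$. A function is monotone submodular if $f(e\mid A)$ is non-negative and non-increasing in $A$. We assume $f(\emptyset)=0$, and $\opt$ denotes an optimal solution.

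{\bf Hereditary Constraints.} For real $p\ge1$, a nonempty hereditary family $\I$ is a \emph{$p$-system} if $|J|\le p|I|$ whenever $I$ is a maximal feasible subset of some $X\subseteq V$ and $J\subseteq X$ is feasible. We let $n=|V|$, and $k$ is an upper bound on the size of a feasible set.

{\bf MapReduce Model.} At the start of each round, an algorithm chooses the set of elements held by each machine. These sets may overlap, and they may depend on random bits and on everything that any machine has learned so far. The algorithm then makes adaptive oracle queries, each on a subset of one machine's elements. (Without this restriction a single machine could run \Greedy{} on $V$.) The output is a subset of one machine of the last round, and it has value zero if it is infeasible. We place no other limit on computation or communication.

We say that \emph{$r$ rounds cannot beat $\rho$} on a class of instances if for every $\eta>0$ there is a $\delta>0$ with the following property. Let $k\ge1/\delta$ and $n\ge k/\delta$. Take any $r$-round algorithm with at most $\delta n$ elements per machine, at most $2^{\delta k}$ machines, and at most $2^{\delta k}$ queries. Then its expected value is at most $(\rho+\eta)f(\opt)$ on some instance of the class with parameters $n$ and $k$.

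\RG{} and the algorithms in the appendices make polynomially many queries. With $m=\lceil\sqrt{n/k}\rceil$ machines, each machine holds $O(r\sqrt{nk})$ elements in expectation. For $k=\omega(\log n)$ and $k=o(n)$ they respect the limits above with probability $1-o(1)$. Our statements of optimality refer to this range.

\section{Layered Constraints}
\label{sec:layers}

In our instances the optimum has $r$ parts. Part $j$ lies in a small set $P_j$ of special elements. For $j>1$, a machine can recognize these only if it already holds many elements of $P_{j-1}$. Each round therefore uncovers one set $P_j$, and the last is uncovered too late. This section reduces the construction to the design of a single layer.

\textbf{Construction.} Fix $r\ge2$, a small $\eps>0$, and constants $g_1,\dots,g_r>0$ with sum $G$. A \emph{layer of scale $s$}, where $\eps s\ge1$, consists of disjoint \emph{cells} $V_1,\dots,V_r$. Cell $V_j$ is divided into $\lfloor g_js\rfloor$ \emph{groups}. There is a set $P$ of \emph{special} elements, and a set $O\subseteq P$ with at most one element in each group. We write
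\[
P_j=P\cap V_j,\qquad O_j=O\cap V_j,\qquad C_j=V_j\setminus P,\qquad P^{\le t}=P_1\cup\dots\cup P_t .
\]
The elements of $C_j$ are called \emph{common}.

A \emph{layer rule} gives, for all such $P,O$ and every $b\in\{0,1\}^{r-1}$, a hereditary family $\F_b=\F_b(P,O)$ of subsets of the layer. An element is a \emph{loop} if it lies in no member of $\F_0$. The rule is \emph{valid} if the following hold.
\begin{itemize}
\item[(L1)] If $b\le b'$ then $\F_{b'}\subseteq\F_b$. Every loop-free set of size at most $s$ belongs to every $\F_b$. Every member of $\F_0$ has size at most $Gs$.
\item[(L2)] If $I$ is a maximal member of $\F_b$ inside $X$, and $J\subseteq X$ belongs to $\F_0$, then $|J|\le(p-\eps)|I|$.
\item[(L3)] Let $1\le t\le r$. Suppose that $|I\cap O|\le\eps s$, and that $b_j=0$ and $|I\cap P_j|\le\eps s$ for all $j\ge t$. Then $I\in\F_b(P,O)$ if and only if $I\in\F_b(P^{\le t},\emptyset)$.
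\end{itemize}
Here and below $b_r=0$.

We take $L=\lceil1/\eps\rceil$ disjoint layers. Their scales satisfy $s^{(\ell+1)}=(1+2G/\eps)s^{(\ell)}$ and $G\sum_\ell s^{(\ell)}=k$. Thus $k/s^{(1)}$ is a constant and there are at most $k$ groups. We divide $V$ among the groups as evenly as possible, in a fixed way. When several layers are involved, $P$, $P_j$, $O$ and $O_j$ denote unions over the layers.

Let $I^\ell$ be the part of $I$ in layer $\ell$. Set $b_j(I,\ell)=1$ if $|I^{\ell'}\cap P_j|>\eps s^{(\ell')}$ for some $\ell'<\ell$, and $b_j(I,\ell)=0$ otherwise. The constraint is
\[
\I(P,O)=\{I\subseteq V: I^\ell\in\F_{b(I,\ell)}\text{ for every layer }\ell\}.
\]
So a set that uses many elements of $P_j$ in one layer faces a stricter rule in all later layers.

\textbf{Analysis.} In the next two lemmas the layer rule is assumed to be valid.

\begin{lemma}\label{lem:system}
$\I(P,O)$ is a $p$-system whose members have size at most $k$.
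\end{lemma}
\begin{proof}
Deleting elements can only lower the bits, so (L1) gives heredity. It also gives the size bound.

Let $I$ be maximal in $X$ and let $J\subseteq X$ be feasible. We may delete the loops from $X$. Let $\ell$ be the last layer with $|I^\ell|+1>s^{(\ell)}$. If there is none, then $I=X$ by (L1).

After one element of $X$ is added to $I$, each layer later than $\ell$ still satisfies its rule, whatever its bits are. An added element does not change the bits of its own layer or of earlier ones. Hence $I$ contains all of $X$ in the layers after $\ell$, and $I^\ell$ is a maximal member of $\F_{b(I,\ell)}$ inside $X^\ell$. By (L2), $|J^\ell|\le(p-\eps)|I^\ell|$. Finally,
\[
\sum_{\ell'<\ell}|J^{\ell'}|\le G\sum_{\ell'<\ell}s^{(\ell')}\le\frac{\eps s^{(\ell)}}2\le\eps|I^\ell|.
\]
Summing over the layers gives $|J|\le p|I|$.
\end{proof}

We now choose $P$ and $O$ at random. Let $K=\lceil6G/\eps\rceil$. Independently in each group, put $K$ distinct uniformly random elements in $P$, and put a uniformly random one of these in $O$. Call $I$ \emph{sparse} if $|I^\ell\cap O|$ and $|I^\ell\cap P_r|$ are both at most $\eps s^{(\ell)}$ for every $\ell$.

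\begin{lemma}\label{lem:hide}
Suppose that $f$ does not depend on $P$ and $O$. Let $\delta$ be small enough, $k\ge1/\delta$ and $n\ge k/\delta$. Then, with probability at least $1-\eps$, an $r$-round algorithm obeying the limits of the model returns a set that is infeasible or sparse.
\end{lemma}
\begin{proof}
Fix the random bits of the algorithm. Consider a simulated run in which the queries of round $t$ are answered according to $\I(P^{\le t},\emptyset)$. We stop the run if it is about to exceed its limits. There are two kinds of bad event in this run.
\begin{itemize}
\item[(i)] A machine of round $t$ holds more than $\eps s^{(\ell)}$ elements of $P_j$ in layer $\ell$, where $j\ge t$.
\item[(ii)] A query or the output, say $I$, has $|I^\ell|\le Gs^{(\ell)}$ and $|I^\ell\cap O|>\eps s^{(\ell)}$.
\end{itemize}
Let $u=\lfloor\eps s^{(\ell)}\rfloor+1$. We use $\binom Nu\le(3N/u)^u$.

The machines of round $t$ are determined by $P^{\le t-1}$, so they are independent of $P_j$ for $j\ge t$. Each group has at least $n/(2k)\ge K$ elements. Any $u$ given elements are therefore all special with probability at most $(2Kk/n)^u$. So each event (i) has probability at most $(6\delta Kk/u)^u$. This is at most $2^{-u}$ for small $\delta$, because $k/u$ is bounded by a constant.

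All queries and the output are determined by $P$. Given $P$, any $u$ elements all lie in $O$ with probability at most $K^{-u}$. So each event (ii) has probability at most $(3G/(\eps K))^u\le2^{-u}$.

There are $O(r^2L2^{\delta k})$ events and $u=\Omega(k)$, with constants independent of $\delta$. For small $\delta$, their total probability is at most $\eps$.

Suppose that none occurs, and let $I$ be a query of round $t$. If $|I^\ell|>Gs^{(\ell)}$ for some $\ell$, both the true and the simulated constraint reject $I$. Otherwise $I$ has the same bits under both constraints, these bits vanish for $j\ge t$, and (L3) applies in every layer. All simulated answers are thus correct, so the true run equals the simulated one. The output lies on a machine of round $r$. If it is feasible, it is sparse because (i) and (ii) do not occur.
\end{proof}

We will use the lemma as follows. Suppose that every sparse feasible set has value at most $\rho f(\opt)$. Averaging over $P$ and $O$ then gives an instance on which the algorithm's expected value is at most $(\rho+\eps)f(\opt)$.

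\section{A Lower Bound for Monotone Submodular Maximization}
\label{sec:main}

\textbf{Construction.} Let $p\ge2$ and fix $\lambda$ with
\begin{equation}\label{eq:lambda}
1\le\lambda\le1+\frac1p,\qquad \lambda+\lambda^2\le p .
\end{equation}
The main case is $\lambda=1+1/p$. For a layer of scale $s$, set
\[
Q=p-\eps,\quad \theta=1-2\eps,\quad q=\theta Q,\quad
\sigma=\min\Big\{\lambda,\frac q\lambda-1\Big\},\quad s_j=2\sigma^js .
\]
As $\eps\to0$ we have $q\to p\ge2\lambda$ and $\sigma\to\lambda$. We take $\eps$ small enough that $q\ge\frac53\lambda$ and $s_j\ge\frac32s$ for all $j\le r$. Cell $V_j$ has $\lfloor q\lambda s_j\rfloor$ groups; that is, $g_j=2q\lambda\sigma^j$.

For $A\subseteq V_j$, let $\gamma(A)$ be the number of groups that $A$ meets. The \emph{load} of $A$ is
\[
\|A\|=\max\Big\{\min\{\gamma(A),\,|A\setminus O|+\eps s\},\ |A|/\lambda\Big\}.
\]
The load is monotone, and $|A|/\lambda\le\|A\|\le|A|$. Moreover,
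\begin{equation}\label{eq:public}
\|A\|=\max\{\gamma(A),|A|/\lambda\}\qquad\text{if }|A\cap O|\le\eps s .
\end{equation}

For a subset $I$ of the layer, write $A_j=I\cap P_j$, $a_j=|A_j|$ and $c_j=|I\cap C_j|$, with $C_{r+1}=\emptyset$. We put $I$ in $\F_b$ if $c_1=0$ and the following rules hold.
\begin{itemize}
\item[$(M_j)$] For $2\le j\le r$: \ $c_j=0$; \ or $\big[c_j\le\frac23s_j$ and $a_j+c_j\le qs_j\big]$; \ or $\big[b_{j-1}=0$ and $\|I\cap V_j\|\le s_j\big]$.
\item[$(R_j)$] For $1\le j\le r$: \ $\|A_j\|+b_jc_{j+1}/\lambda\le s_j$; \ or $\big[A_j\subseteq O$ and $c_{j+1}=0\big]$.
\end{itemize}
While $b_j=0$, the common and special elements of $V_{j+1}$ share one budget and look alike. Once $b_j=1$, the common ones must draw on the budget of $P_j$.

The objective is the weighted coverage function to which each layer contributes
\[
\sum_{j=1}^r\frac{\gamma(I\cap V_j)}{s_j}.
\]
It does not depend on $P$ or $O$.

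\textbf{Analysis.} We first show that the rule is valid, and then bound the value of a sparse solution.

\begin{lemma}\label{lem:easy}
The rule satisfies (L1) and (L3).
\end{lemma}
\begin{proof}
Each alternative is preserved when elements are deleted or bits are lowered. A set of at most $s\le\frac23s_j$ elements outside $C_1$ satisfies the second alternative of $(M_j)$ and the first of $(R_j)$. For a member of $\F_0$, if $c_j>0$ then $(M_j)$ gives $|I\cap V_j|\le qs_j$. If $c_j=0$ then $(R_j)$ gives $|I\cap V_j|\le q\lambda s_j$. This proves (L1).

Under the hypotheses of (L3), the loads do not depend on $O$, by \eqref{eq:public}. Also the second alternative of $(R_j)$ implies the first. So the condition $c_1=0$, the rules $(R_j)$ with $j<t$, and the rules $(M_j)$ with $j\le t$ say the same for $(P,O)$ and for $(P^{\le t},\emptyset)$. The rules $(R_j)$ with $j\ge t$ hold for both. For $j>t$ we have $b_{j-1}=0$, and each of the first two alternatives of $(M_j)$ implies $|I\cap V_j|\le\frac23s_j+\eps s\le s_j$. For both pairs, $(M_j)$ is then equivalent to $\|I\cap V_j\|\le s_j$.
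\end{proof}

Property (L2) needs two preliminary bounds.

\begin{lemma}\label{lem:J}
Let $J\in\F_0$ and $1\le j\le r$. Then $|J\cap C_j|\le\lambda s_j$. Moreover, either $J\cap(V_j\cup C_{j+1})\subseteq O$, or
\begin{equation}\label{eq:edges}
|J\cap V_j|\le qs_j\quad\text{and}\quad|J\cap(P_j\cup C_{j+1})|\le qs_j .
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $(M_j)$, or from $J\cap C_1=\emptyset$ if $j=1$. If $|J\cap P_j|>qs_j$, then $J$ satisfies the second alternative of $(R_j)$, and $J\cap C_j=\emptyset$. This gives the inclusion.

Otherwise the first bound in \eqref{eq:edges} holds for $j=1$, and for $j\ge2$ it holds under each alternative of $(M_j)$. The second bound is clear if $J\cap C_{j+1}=\emptyset$. If not, $(R_j)$ gives $|J\cap P_j|\le\lambda s_j$, and $\lambda s_j+\lambda s_{j+1}=\lambda(1+\sigma)s_j\le qs_j$.
\end{proof}

For $A\subseteq V_j$, let $\nu(A)$ be the number of groups of $V_j$ that $A$ misses.

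\begin{lemma}\label{lem:load}
Let $A\subseteq V_j$, $c\ge0$ and $e\in O_j\setminus A$ satisfy $|A|+c+1\le\lambda s_j$ and
\[
\|A\|+c/\lambda\le s_j<\|A+e\|+c/\lambda .
\]
Then $A$ misses the group of $e$, and $\nu(A)+|A\cap O|\le Q(|A|+c)$.
\end{lemma}
\begin{proof}
Let $x=c/\lambda\in[0,s_j]$. Since $(|A|+1)/\lambda\le s_j-x$ and $e\in O$, we have
\[
\min\{\gamma(A),|A\setminus O|+\eps s\}\le s_j-x<\min\{\gamma(A+e),|A\setminus O|+\eps s\}.
\]
Hence $\gamma(A+e)>\gamma(A)$, which is the first claim. The right-hand inequality also gives
\[
\nu(A)\le(q\lambda-1)s_j+x+1,\qquad
Q(|A\setminus O|+c)\ge Q\big((1-\eps)s_j+(\lambda-1)x\big).
\]
Both bounds are linear in $x$, so we compare them at the endpoints. At $x=0$ we use $q(\lambda-1)\le1$ to get $(q\lambda-1)s_j+1\le qs_j+1\le Q(1-\eps)s_j$. At $x=s_j$ we have $q\lambda s_j+1\le Q(\lambda-\eps)s_j$. Both comparisons use $\eps s_j\ge1$. Thus $\nu(A)\le Q(|A\setminus O|+c)$, and the second claim follows.
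\end{proof}

\begin{lemma}\label{lem:L2}
The rule satisfies (L2).
\end{lemma}
\begin{proof}
Let $I,X,J$ be as in (L2), and discard the loops $C_1$. The symbols $A_j,a_j,c_j$ refer to $I$. A rule \emph{blocks} $e\in X\setminus I$ if $I+e$ violates it. Each such $e$ is blocked by $(M_j)$ or $(R_j)$ if $e\in P_j$, and by $(M_j)$ or $(R_{j-1})$ if $e\in C_j$. Call $C_j$ \emph{heavy} if $c_j>\frac23s_j$, and \emph{light} otherwise. If $C_j$ is heavy, then $I$ satisfies the third alternative of $(M_j)$, so $b_{j-1}=0$.

We partition the elements into sets $Z_j\supseteq P_j$. For $j\ge2$, put $C_j$ in $Z_{j-1}$ if it is light and $(R_{j-1})$ blocks some element. Otherwise put it in $Z_j$. We make three observations.
\begin{itemize}
\item[(a)] If $C_j\subseteq Z_j$, then $(R_{j-1})$ blocks no element of $C_j$. This is clear if $C_j$ is light. If it is heavy, then $I$ satisfies the first alternative of $(R_{j-1})$ with $b_{j-1}=0$, which does not involve $c_j$.
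\item[(b)] If $(R_j)$ blocks some element, then $|I\cap(Z_j\setminus C_j)|\ge a_j+b_jc_{j+1}>s_j-1\ge\theta s_j$. The first inequality holds because $b_j=1$ makes $C_{j+1}$ light, and so puts it in $Z_j$. The second holds because a load is at most a cardinality.
\item[(c)] Suppose that $a_j+1\le\lambda s_j$ and $(M_j)$ blocks some $e\in P_j$. Then $C_j$ is heavy, since otherwise $I+e$ would satisfy the second alternative, as $\lambda+\frac23\le q$. Hence $V_j\subseteq Z_j$ and $\|I\cap V_j\|\le s_j<\|(I\cap V_j)+e\|$.
\end{itemize}
Fix $j$ and let $z=|I\cap Z_j|$. It suffices to show that $|J\cap Z_j|\le Qz$. By Lemma~\ref{lem:J} there are two cases.

\paragraph{Case: $J\cap Z_j\subseteq O$.}
We show that $|X\cap O_j|\le Qz$. If $z\ge\theta\lambda s_j$, this follows from $|O_j|\le q\lambda s_j$. We may therefore assume $z+1\le\lambda s_j$. Let $F=(X\cap O_j)\setminus I$, so that $|X\cap O_j|=|F|+|A_j\cap O|$. We may assume $F\ne\emptyset$.

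If $(R_j)$ blocks $e\in F$, then $I$ satisfies the first alternative of $(R_j)$, because the second survives the addition of $e$. By (b), Lemma~\ref{lem:load} applies with $(A,c)=(A_j,b_jc_{j+1})$. If $(M_j)$ blocks $e\in F$, then by (c) it applies with $(A,c)=(I\cap V_j,0)$. In both situations $A_j$ misses the group of $e$. The elements of $F$ lie in distinct groups, so $|F|\le\nu(A_j)$.

If $(R_j)$ blocks some element of $F$, the first application now gives $|F|+|A_j\cap O|\le Qz$. Otherwise $(M_j)$ blocks all of $F$. Then $|F|\le\nu(I\cap V_j)$, and the second application gives the same bound.

\paragraph{Case: \eqref{eq:edges} holds.}
We first deal with $C_j$, when $j\ge2$ and $C_j\subseteq Z_j$. If $a_j+c_j+1>qs_j$, then
\[
Qz\ge Q\theta qs_j=q^2s_j\ge(q+\lambda)s_j\ge|J\cap Z_j|,
\]
and we are done. Here we used $q\ge\frac53\lambda\ge\frac53$. If not, we claim that $|J\cap C_j|\le Qc_j$. This is clear if $X\cap C_j\subseteq I$. Otherwise, by (a), $(M_j)$ blocks an element of $C_j$. Then $c_j+1>\frac23s_j$, so $Qc_j\ge\frac23qs_j\ge\lambda s_j\ge|J\cap C_j|$.

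We are now done whenever
\begin{equation}\label{eq:rest}
|J\cap(Z_j\setminus C_j)|\le Q\,|I\cap(Z_j\setminus C_j)| .
\end{equation}
If $a_j\ge\theta s_j$, or if $(R_j)$ blocks some element, the right side is at least $qs_j$, using (b) in the latter case. Then \eqref{eq:edges} gives \eqref{eq:rest}. Otherwise $Z_j\setminus C_j=P_j$, and \eqref{eq:rest} is clear if $X\cap P_j\subseteq I$. The remaining possibility is that $a_j<\theta s_j$ and $(M_j)$ blocks an element of $P_j$. By (c), $Z_j=V_j$ and $z>s_j-1$. Hence $Qz\ge qs_j\ge|J\cap Z_j|$.
\end{proof}

\begin{lemma}\label{lem:value}
Every sparse feasible set $I$ has $f(I)\le(r-1)\big(L(\lambda/\sigma+\eps)+2\big)+\eps L$.
\end{lemma}
\begin{proof}
In each layer $c_1=0$ and $a_r\le\eps s$. So the layer contributes at most $\eps+\sum_{j<r}v_j$, where
\[
v_j=\frac{\gamma(A_j)}{s_j}+\frac{\gamma(I\cap C_{j+1})}{s_{j+1}} .
\]
Since $I$ is sparse, \eqref{eq:public} applies and the first alternative of $(R_j)$ holds. By $(R_j)$ and $(M_{j+1})$, each term of $v_j$ is at most $1$.

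If $b_j=1$, then $v_j\le(\|A_j\|+c_{j+1}/\sigma)/s_j\le\lambda/\sigma$. If $b_j=0$ and $a_j\le\eps s$, then $v_j\le1+\eps$. If $b_j=0$ and $a_j>\eps s$, then $v_j\le2$, and $b_j=1$ in all later layers. For each $j$, this last case occurs in at most one layer.
\end{proof}

These lemmas together yield our main result.

\begin{theorem}\label{thm:main}
Let $r\ge2$ and let $p,\lambda$ satisfy \eqref{eq:lambda}. For weighted coverage functions over $p$-systems, $r$ rounds cannot beat $\frac{r-1}{rp\lambda}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:easy} and~\ref{lem:L2} the rule is valid, so the constraint is a $p$-system by Lemma~\ref{lem:system}. The set $O$ is feasible and meets every group. Hence $f(\opt)\ge rL(q\lambda-\eps)$. As $\eps\to0$, the bound of Lemma~\ref{lem:value} divided by this quantity tends to $\frac{r-1}{rp\lambda}$. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

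\begin{corollary}
For every $p\ge4$ and $r\ge2$, the optimal $r$-round ratio for monotone submodular maximization over $p$-systems is $\frac{r-1}{r(p+1)}$. In particular, \RG{} is an optimal two-round algorithm.
\end{corollary}
\begin{proof}
Take $\lambda=1+1/p$ in Theorem~\ref{thm:main}. Theorem~\ref{thm:pool} gives the matching algorithm.
\end{proof}

The choice $\lambda=1+1/p$ is allowed whenever $p^3\ge(p+1)(2p+1)$, so the corollary holds for all real $p\ge3.08$. For $p=3$ we may take $\lambda=(\sqrt{13}-1)/2$, which gives $2p\lambda>7.81$. For $p=2$ we take $\lambda=1$.

\section{Linear Functions}

For linear functions, a different layer rule covers every real $p>1$.

\textbf{Construction.} Set $Q=p-\eps$, $q=(1-r\eps)Q$ and $\rho=\max\{1-\frac1r,\frac1q\}$. We take $\eps$ small enough that $q>1$. Let $G=2q/\rho$, let $g_j=(1-\rho)G$ for $j<r$, and let $g_r=G-\sum_{j<r}g_j$. Since $1-\rho\le1/r$, we also have $g_r\ge(1-\rho)G$. So in a layer of scale $s$,
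\begin{equation}\label{eq:rest-of-O}
|O\setminus O_h|\le\rho Gs=2qs\qquad\text{for every }h .
\end{equation}
Given $b$, let $h=1+\max\{j:b_j=1\}$, with $h=1$ if $b=0$. With $a_j=|I\cap P_j|$, define
\[
\phi_h(I)=|I\setminus P|+\sum_{j<h}a_j+\sum_{j>h}\min\{a_j,\eps s\}.
\]
We put $I$ in $\F_b$ if $I\subseteq O$, or if $|I|\le2s/\rho$ and $\phi_h(I)\le(2-h\eps)s$. Each element of the layer has weight $1/s$.

\textbf{Analysis.} We follow the same steps as before.

\begin{lemma}\label{lem:linear}
This layer rule is valid.
\end{lemma}
\begin{proof}
The function $\phi_h$ is monotone, and $\phi_h\le\phi_{h+1}+\eps s$. So the families are hereditary and shrink as $b$ grows. The size conditions in (L1) follow from $r\eps<1$ and $q>1$.

Under the hypotheses of (L3), the first alternative implies the second, and $h\le t$. For $j>t$ we have $\min\{a_j,\eps s\}=a_j$. Making $P_j$ common therefore leaves $\phi_h(I)$ unchanged.

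For (L2) we may assume $X\ne I$. If $|I|+1>2s/\rho$, then $Q|I|\ge2qs/\rho\ge|J|$. Otherwise some $e\in X\setminus I$ has $\phi_h(I+e)>(2-h\eps)s$, and so
\[
Q(|I|-a_h)\ge Q\phi_h(I)\ge Q(2-(r+1)\eps)s\ge2qs .
\]
If $J\not\subseteq O$, then $|J|\le2s/\rho\le2qs$ and we are done. Suppose $J\subseteq O$. Adding an element of $O_h$ preserves whichever alternative $I$ satisfies, so $X\cap O_h\subseteq I$. By \eqref{eq:rest-of-O}, $|J|\le2qs+a_h\le Q|I|$.
\end{proof}

\begin{theorem}\label{thm:linear}
For all real $p\ge1$ and all $r\ge2$, the optimal $r$-round ratio for non-negative linear functions over $p$-systems is $\max\{\frac{r-1}{rp},\frac1{p^2}\}$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:pool} and~\ref{thm:boost} achieve the two terms. For the lower bound we may assume $p>1$. The set $O$ is feasible and has value at least $L(2q/\rho-r\eps)$.

A sparse feasible set satisfies the second alternative in every layer. Call a layer exceptional for this set if $a_j>\eps s$ for some $j\ge h$. Sparseness forces $j<r$, so $h$ increases after such a layer. Thus at most $r-1$ layers are exceptional, and each contributes at most $2/\rho$. In any other layer the set has at most $\phi_h+\eps s\le2s$ elements. Its total value is therefore at most $2L+2r/\rho$.

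As $\eps\to0$, the quotient of these bounds tends to $\frac1p\max\{1-\frac1r,\frac1p\}$. Now apply Lemmas~\ref{lem:linear}, \ref{lem:system} and~\ref{lem:hide}.
\end{proof}

In particular, when $p\le\frac r{r-1}$, an algorithm with $r$ rounds can guarantee no more than one with two.

\section{Stronger Algorithms on the Last Machine}

We now let every machine call a black box \Alg{} on subsets of its elements, as often as it likes. On input $X$, a \emph{$\beta$-approximate box} returns a feasible subset of $X$ with at least $\beta$ times the best possible value. We regard the box as part of the instance.

\begin{theorem}\label{thm:beta}
\begin{itemize}
\item[(1)] Let $p\ge2$, $\alpha=1/p$ and $\alpha\le\beta\le1$. For linear functions over $p$-systems with a $\beta$-approximate box, two rounds cannot beat $\frac{\alpha\beta}{\alpha+\beta}$.
\item[(2)] Let $p\ge4$. For monotone submodular functions over $p$-systems, two rounds cannot beat $\frac1{p+2}$, even with unlimited queries.
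\end{itemize}
\RG{} attains both ratios.
\end{theorem}
\begin{proof}
We use the rule of Section~\ref{sec:main} with $r=2$, and shrink $O_1$ after sampling it. The rule is valid for the smaller set, and the bad events of Lemma~\ref{lem:hide} become no more likely.

For (1), take $\lambda=1$, so that loads are cardinalities. Give each element of $V_j$ weight $1/s_j$. Lemma~\ref{lem:value} holds with the same proof, with cardinality in place of $\gamma$. In each layer, keep only the elements of $O_1$ in the first $\lfloor\lfloor s_1\rfloor/\beta\rfloor$ groups, or all of them if there are fewer groups. Then $f(O)/L\to1/\beta+p$ as $\eps\to0$.

Let $\Alg(X)$ be the lexicographically first subset of $X$ of maximum value in $\I(P,O_2)$, which is a subfamily of $\I(P,O)$. To see that this box is $\beta$-approximate, take $J\in\I(P,O)$. In each layer where $J$ violates the first alternative of $(R_1)$, we have $J\cap P_1\subseteq O_1$ and $J\cap C_2=\emptyset$. Keep only $\lfloor s_1\rfloor$ elements of $J\cap P_1$ in each such layer. The result lies in $\I(P,O_2)$ and has value at least $\beta f(J)$.

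In the simulated run of Lemma~\ref{lem:hide}, answer the calls of round $t$ by optimizing over $\I(P^{\le t},\emptyset)$ in the same way. The probability estimates are unchanged. If no event (i) occurs, then every machine of either round holds at most $\eps s$ elements of $P_2\supseteq O_2$ in each layer. By (L3), the families $\I(P,O_2)$ and $\I(P^{\le t},\emptyset)$ then agree on \emph{all} subsets of a machine of round $t$. So every call is answered correctly, and Lemma~\ref{lem:hide} still holds. The resulting ratio tends to $1/(p+1/\beta)=\frac{\alpha\beta}{\alpha+\beta}$.

For (2), take $\lambda=1+1/p$, the coverage objective, and $O_1=\emptyset$. Now $O\subseteq P_2$, so any event (ii) implies an event (i). The union bound therefore does not involve the number of queries. Add to $O_2$, in each layer, $\lfloor s_1\rfloor$ elements of $P_1$ from distinct groups. This set is feasible, and its value divided by $L$ tends to $p+2$. Lemmas~\ref{lem:hide} and~\ref{lem:value} give the claim.

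The matching guarantees are \cite[Theorem 5]{BENW15}, with exhaustive search as \Alg{} in (2). Its proof uses the ratios $\alpha$ and $\beta$ only for the given objective.
\end{proof}

\appendix

\section{A Matching Algorithm for $r$ Rounds}

\Greedy{} repeatedly adds a feasible element of largest marginal gain, breaking ties by a fixed order, until no element can be added. If $e\notin\Greedy(A+e)$ for every $e\in B\setminus A$, then $\Greedy(A\cup B)=\Greedy(A)$ \cite[Lemma 2]{BENW15}.

Its ratio $\frac1{p+1}$ holds for real $p$. Indeed, let $S$ be its output. The elements it picks with gain at least $\tau$ form a maximal feasible subset of their union with $\{o\in\opt:f(o\mid S)\ge\tau\}$. Applying the definition of a $p$-system and integrating over $\tau>0$ gives $\sum_{o\in\opt}f(o\mid S)\le pf(S)$. For linear functions, the same argument with weights in place of $f(o\mid S)$ gives the ratio $\frac1p$.

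\textbf{Algorithm.} We use the algorithm of \cite{BENW16} with one group of machines. Let $U_0=\emptyset$. In round $t<r$, assign each element independently to a uniformly random machine, giving sets $W_1,\dots,W_m$. Machine $i$ computes $\Greedy(W_i\cup U_{t-1})$, and $U_t$ is the union of $U_{t-1}$ and these solutions. In round $r$, one machine computes $\Greedy(U_{r-1})$ and returns the best solution found in any round. For $r=2$ this is \RG.

\textbf{Analysis.} The argument of \cite{BENW15} extends to give the exact constant.

\begin{theorem}\label{thm:pool}
If \Greedy{} is an $\alpha$-approximation on every subset of $V$, this algorithm is an $\frac{r-1}r\alpha$-approximation in expectation.
\end{theorem}
\begin{proof}
Order $\opt$, and let $w(o)$ be the marginal gain of $o$ over its predecessors. Then $w(\opt)=f(\opt)$, and $w(A)\le f(A)$ for $A\subseteq\opt$. Let $d_t=\Ex[w(\opt\cap(U_t\setminus U_{t-1}))]$.

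Condition on $U_{t-1}$. Let $D$ be the set of $o\in\opt\setminus U_{t-1}$ with $o\in\Greedy((W_1\cup U_{t-1})+o)$. The other elements assigned to the machine of $o$ are distributed as $W_1\setminus\{o\}$. So $\Pr[o\in D]=\Pr[o\in U_t\setminus U_{t-1}]$. Adding $\opt\setminus D$ to the input of machine 1 does not change its solution. That solution therefore has expected value at least $\alpha(f(\opt)-d_t)$.

The last solution has expected value at least $\alpha\sum_{t<r}d_t$. The average of these $r$ bounds is $\frac{r-1}r\alpha f(\opt)$.
\end{proof}

\section{Improving on RandGreeDi for Small $p$}

\textbf{Algorithm.} The first round filters against a sample, in the manner of \cite{KMVV13,BFLS26}. Let $W$ contain each element independently with probability $1/m$. Every machine receives $W$ and an equal share of $V$. Let $S=\Greedy(W)$, and let $u(e)$ be the gain with which $e\in S$ was picked. The machines send $S$ and
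\[
U=\{e\notin W:e\in\Greedy(W+e)\}
\]
to one machine. The event $e\in\Greedy(W+e)$ is independent of the event $e\in W$. Hence $\Ex|U|=(m-1)\Ex|S|\le mk$, as in the sampling lemma of \cite{GW01}.

The second round has a parameter $\mu\ge1$. Starting from $T=\emptyset$, it repeatedly adds a feasible element of $S\cup U$ of highest score, until none is left. The score is $\mu u(e)$ for $e\in S$ and $f(e\mid S\cup T)$ for $e\in U$. The output is the better of $S$ and $T$.

\textbf{Analysis.} We compare $T$ with the whole optimum by using the $p$-system property twice.

\begin{theorem}\label{thm:boost}
With $\mu=1$, this algorithm is a $1/p^2$-approximation for linear functions over $p$-systems. With $\mu=5/4$, it is a $1/5.6$-approximation for monotone submodular functions over $2$-systems.
\end{theorem}
\begin{proof}
For $\tau>0$, let $S_\tau=\{e\in S:\mu u(e)\ge\tau\}$, and let $T_\tau$ be the set of elements added to $T$ with score at least $\tau$. Both are prefixes of their runs. If $e\notin S\cup U$ and $\mu f(e\mid S)\ge\tau$, then
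\begin{equation}\label{eq:blocked}
S_\tau+e\notin\I ,
\end{equation}
since otherwise $\Greedy(W+e)$ would pick $e$.

Suppose $f$ is linear and $\mu=1$. Let $X$ be the set of elements of $S\cup U$ of weight at least $\tau$. Then $T_\tau$ is maximal in $X$. Extend $S_\tau$ to a maximal feasible set $B\subseteq X$. By \eqref{eq:blocked}, $B$ is maximal among all elements of $V$ of weight at least $\tau$. So $\opt$ has at most $p|B|\le p^2|T_\tau|$ such elements. Integrating over $\tau$ gives $f(\opt)\le p^2f(T)$.

In the submodular case, let
\[
D_\tau=\{o\in\opt\setminus(S\cup U):\mu f(o\mid S)\ge\tau\},\qquad
E_\tau=\{o\in\opt\cap U:f(o\mid S\cup T)\ge\tau\}.
\]
The set $T_\tau$ is maximal in $T_\tau\cup S_\tau\cup E_\tau$, so $|E_\tau|\le p|T_\tau|$. Extend $S_\tau$ to a maximal feasible set $B\subseteq S_\tau\cup E_\tau$. By \eqref{eq:blocked}, $B$ is also maximal in $S_\tau\cup E_\tau\cup D_\tau$. Hence $|D_\tau|+|E_\tau|\le p|B|\le p^2|T_\tau|$. Together these give
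\[
\frac{|D_\tau|}\mu+|E_\tau|\le p\Big(1+\frac{p-1}\mu\Big)|T_\tau| .
\]
Let $x=u(S\cap T)$ and $y=f(S\cup T)-f(S)$. Then $\int_0^\infty|T_\tau|\,d\tau=\mu x+y$, and $f(T)\ge x+y$ by submodularity. Therefore
\begin{align*}
f(\opt)&\le f(S\cup T)+\sum_{o\in\opt\setminus(S\cup U)}f(o\mid S)+\sum_{o\in\opt\cap U}f(o\mid S\cup T)\\
&\le f(S)+y+p\Big(1+\frac{p-1}\mu\Big)(\mu x+y).
\end{align*}
For $p=2$ and $\mu=5/4$, the right side is $f(S)+4.5x+4.6y\le5.6\max\{f(S),f(T)\}$.
\end{proof}

\end{document}
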